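\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{maintheorem}{Main Theorem}

\DeclareMathOperator{\VC}{VC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\merm}{m_{\mathrm{ERM}}^{\mathrm{real}}(\eps,\delta)}

\title{Strategic PAC Learnability without Cell Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When individuals can move to nearby feature vectors in order to be accepted, a learnable hypothesis class may cease to be learnable. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich proved that this cannot happen if hypotheses and neighborhoods are definable in the real exponential field, and they bounded the sample complexity in terms of the format $F$ and degree $D$ of existential definitions. Their quantitative proof rests on effective cell decomposition for restricted sub-Pfaffian sets. We give a short proof whose only geometric inputs are Sard's theorem and Khovanskii's bound on the number of components of a zero set. For a class with $k$ parameters, it bounds the strategic growth function by $D^{4F^4}m^k$. The dependence of the sample complexity on $F$, previously stated as a computable function, is therefore polynomial. The same argument gives their semialgebraic and Pfaffian theorems and, together with Wilkie's theorem, their qualitative theorem.
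\end{abstract}

\section{Introduction}

In strategic classification~\cite{HMPW}, the people being classified know the decision rule and react to it. A loan applicant with features $x$, for instance, may be able to present any feature vector in a neighborhood $N_x$, and will present an accepted one if there is one. A hypothesis $h$ then acts as the hypothesis $h^{\cN}$ given by
\begin{equation}\label{eq:exists}
h^{\cN}(x)=1\iff \exists y\;\bigl(y\in N_x\ \wedge\ h(y)=1\bigr).
\end{equation}

Filmus, Moran, Nesterova, Rosenfeld and Shlimovich~\cite{FMNRS} showed that this operation can destroy learnability, and that it never does so when hypotheses and neighborhoods are defined using arithmetic and exponentiation. The most demanding of their four main theorems, and our principal subject, is the fourth. It bounds the sample complexity for existential definitions that involve $\exp$.

\paragraph{The quantifier is the obstacle.}
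For quantifier-free formulas, Karpinski and Macintyre~\cite{KM} count labelings by counting components of intersections of smooth hypersurfaces in parameter space. With the quantifier in~\eqref{eq:exists}, the parameters that accept $x$ form a projection. Its boundary need not be smooth, its complement is described by a universal formula, and $\exp$ rules out quantifier elimination. The proof in~\cite{FMNRS}, the only earlier one we know, translates the formulas into the restricted Pfaffian structure. It then removes the parameters one at a time, applying the cell decomposition theorem of Binyamini and Vorobjov~\cite{BV} in each round and tracking the $*$-format and $*$-degree of the resulting formulas.

\paragraph{It is enough to cover the boundaries.}
We describe neither the complement of a projection nor its exact boundary. An elementary lemma counts labelings in terms of \emph{any} sets that contain the boundaries. For the projection of a bounded region $\{(a,w):G(a,w)>t\}$ to the parameter $a$, the first-derivative test provides such a set:
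\[
\{a:\ \exists w\ \ G(a,w)=t,\ \ \nabla_wG(a,w)=0\}.
\]
Intersections of these sets are projections of zero sets. Since projecting cannot increase the number of components, the quantifier is now harmless.

\subsection{Overview of Main Results}

\begin{itemize}
\item \textbf{A direct growth bound.} Theorem~\ref{thm:growth} bounds the growth function of every existentially defined class. Its proof uses no induction, cell decomposition, stratification or model theory.

\item \textbf{Quantitative bounds.} Both quantitative theorems of~\cite{FMNRS} follow by substitution. In the exponential case, their computable function $\gamma(F)$ can be taken to be $4F^4$. In the semialgebraic case, their term $k^2l\log D$ becomes $kl\log D$, a saving also obtainable from~\cite{NN}.

\item \textbf{The remaining theorems.} The qualitative theorem follows from Theorem~\ref{thm:growth} and Wilkie's theorem. For completeness we also give a one-paragraph proof of the negative result.
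\end{itemize}

\subsection{Organization}

Sections~\ref{sec:prel} and~\ref{sec:main} contain the definitions and statements. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and the scope of the method. Section~\ref{sec:background} states the results we quote. The central argument is in Section~\ref{sec:proof}, and the later sections draw its consequences.

\section{Preliminaries}\label{sec:prel}

Logarithms are to base $2$. We write $\partial S$ for the boundary of a set $S$ and $b_0(S)$ for its number of connected components. Throughout, $k,l\ge1$ and $0<\eps,\delta<1$. As in~\cite{FMNRS}, the degree bound $D$ is taken to be at least $2$.

\paragraph{PAC learning and the growth function.}
For a class $\cC$ of binary hypotheses, $\Pi_{\cC}(m)$ is the largest number of labelings that $\cC$ induces on $m$ points, and $\VC(\cC)=\sup\{m:\Pi_{\cC}(m)=2^m\}$. Finite VC dimension characterizes PAC learnability~\cite{BEHW}. We write $\merm$ for the least sample size from which, under every realizable distribution, every empirical risk minimizer (ERM) has error at most $\eps$ with probability at least $1-\delta$.

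\paragraph{Strategic classification.}
A neighborhood system $\cN$ assigns a set $N_x\subseteq\R^l$ to each $x\in\R^l$. We do not require $x\in N_x$. The strategic class of $\cH$ is $\cH^{\cN}=\{h^{\cN}:h\in\cH\}$, with $h^{\cN}$ as in~\eqref{eq:exists}.

\paragraph{Definability.}
Formulas of $\R_{\exp}$ are first-order formulas built from real constants and $+,\cdot,\exp,<,=$. A formula $\Phi_{\cH}(x,a)$ defines $\cH$ \emph{with $k$ parameters} if $\cH=\{h_a:a\in\R^k\}$, where $h_a(x)=1$ exactly when $\Phi_{\cH}(x,a)$ holds. A formula $\Phi_{\cN}(x,y)$ defines $\cN$ if it expresses $y\in N_x$. Then $\cH^{\cN}$ is defined with the same parameters by
\begin{equation}\label{eq:strategic}
\exists y\;\bigl(\Phi_{\cN}(x,y)\wedge\Phi_{\cH}(y,a)\bigr).
\end{equation}

Following~\cite{FMNRS}, we write an existential formula as a block of existential quantifiers followed by a Boolean combination of polynomial inequalities and atoms $v=\exp u$, where $u,v$ are variables. Its \emph{format} is the number of variables, free or quantified, plus the number of exponential atoms. Its \emph{degree} is the sum of the degrees of the polynomials plus the number of exponential atoms.

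\paragraph{Exponential polynomials.}
An \emph{exponential polynomial} of degree at most $d$ on $\R^N$ is a function $P(z,e^{z_{j_1}},\dots,e^{z_{j_r}})$, where $P$ is a real polynomial of degree at most $d$. We say that it \emph{uses the exponentials} $e^{z_{j_1}},\dots,e^{z_{j_r}}$. Taking a partial derivative or fixing a variable neither raises the degree nor introduces new exponentials. A \emph{sign condition} on a function $f$ is one of $f>0$, $f=0$, $f<0$.

\section{Main results}\label{sec:main}

The four main theorems are those of~\cite{FMNRS}, with the same numbering and with sharper bounds in the last two. All sample complexities refer to $\cH^{\cN}$, and the constants in $O(\cdot)$ are absolute.

\subsection{Strategic non-learnability}

\begin{maintheorem}[Interval neighborhoods]\label{main:negative}
Let $\cN_\rho$ consist of the intervals $N_x=[x-\rho,x+\rho]$. Some class $\cH$ on $\R$ of VC dimension $1$ satisfies $\VC(\cH^{\cN_\rho})=\infty$ for all $\rho>0$.
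\end{maintheorem}

\subsection{Qualitative bounds}

Definability excludes this behavior, whatever quantifiers the definitions use.

\begin{maintheorem}[Arbitrary formulas of $\R_{\exp}$]\label{main:qualitative}
If $\cH$ and $\cN$ are definable in $\R_{\exp}$, and $\cH$ has $k$ parameters, then $\cH^{\cN}$ is PAC learnable. For a constant $K_{\cH,\cN}$ depending only on $\cH$ and $\cN$,
\[
\merm=O\Bigl(\frac{k\log(1/\eps)+K_{\cH,\cN}+\log(1/\delta)}{\eps}\Bigr).
\]
\end{maintheorem}

\subsection{Quantitative bounds}

For restricted formulas the constant is explicit.

\begin{maintheorem}[Quantifier-free polynomial formulas]\label{main:algebraic}
Let $\cH$ be a class on $\R^l$ with $k$ parameters. Suppose that each of $\cH$ and $\cN$ is defined by a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $D'$, where $sD'\le D$. Then $\VC(\cH^{\cN})=O(kl\log D)$ and
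\[
\merm=O\Bigl(\frac{k\log(1/\eps)+kl\log D+\log(1/\delta)}{\eps}\Bigr).
\]
\end{maintheorem}

\begin{maintheorem}[Existential formulas of $\R_{\exp}$]\label{main:exp}
Let $\cH$ be a class on $\R^l$ with $k$ parameters. Suppose that each of $\cH$ and $\cN$ is defined by an existential formula of format at most $F$ and degree at most $D$. Put $\gamma(F)=4F^4$. Then
\[
\Pi_{\cH^{\cN}}(m)\le D^{\gamma(F)}m^k\quad(m\ge1),
\qquad
\VC(\cH^{\cN})=O\bigl(\gamma(F)\log D\bigr),
\]
and
\[
\merm=O\Bigl(\frac{k\log(1/\eps)+\gamma(F)\log D+\log(1/\delta)}{\eps}\Bigr).
\]
\end{maintheorem}

We derive all three positive results from one estimate.

\begin{theorem}[Growth of existential classes]\label{thm:growth}
Let $\cC=\{c_a:a\in\R^k\}$ be given by
\[
c_a(x)=1\iff\exists w\in\R^n\ \ \theta(x,a,w),
\]
where $\theta$ is a Boolean combination of sign conditions on exponential polynomials $f_1,\dots,f_s$. Suppose that these use at most $r$ exponentials altogether and that their degrees sum to at most $\Delta$, where $\Delta\ge1$. Then for all $m\ge k$,
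\begin{equation}\label{eq:L}
\Pi_{\cC}(m)\le\Bigl(\frac{Lm}{k}\Bigr)^k,
\qquad\text{where}\quad
L=6\cdot2^{kr^2}\bigl(k(n+1)\bigr)^r(48\Delta)^{n+r+1}.
\end{equation}
\end{theorem}

To see the idea, let $G(a,w)=1-a^2-w^2$ and $0<t<1$. The disk $\{G>t\}$ projects to an interval, and the equations $G=t$, $\partial G/\partial w=0$ locate its endpoints. In general, a small perturbation replaces the formula for each sample point by a single function $G_i$, and the corresponding equations locate the parameters at which the label of that point can change. For generic levels $t_i$, Sard's theorem shows that no parameter satisfies these equations for $k+1$ sample points at once. This accounts for the exponent $k$. It also means that Khovanskii's bound is needed only for systems whose size does not depend on $m$.

\section{Related work}\label{sec:related}

\paragraph{Strategic classification.}
The sample complexity of strategic classes was studied in~\cite{HMPW,ZC,SVXY}. The definability framework is due to~\cite{FMNRS}. We also take from that paper the observation that only finitely many parameters and witnesses matter on a finite sample, so that one may work in a bounded region. Our proof of Main Theorem~\ref{main:negative} is a variant of the construction with disjoint supports in~\cite{FMNRS}, which builds on Montasser, Hanneke and Srebro~\cite{MHS}.

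\paragraph{Geometric hypothesis classes.}
Counting sign patterns through components of intersections goes back to Warren~\cite{Warren}, whose bound Goldberg and Jerrum~\cite{GJ} applied to VC dimension. The closest precursor of our proof is that of Karpinski and Macintyre~\cite{KM}, who combine Warren's method with the theorems of Sard and Khovanskii to treat quantifier-free Pfaffian formulas. We follow their plan. Lemma~\ref{lem:count} is a version of Warren's count that assumes no regularity, which lets us apply it to projections.

For quantified polynomial formulas, Le, Nguyen and Nguyen~\cite{LNN} obtain bounds by quantifier elimination. Nguyen and Nguyen~\cite{NN} sharpen these using the block elimination theorem of~\cite{BPR}. Their result already implies the estimate $O(kl\log D)$ in Main Theorem~\ref{main:algebraic}, so our contribution there is a proof without elimination. These elimination theorems do not apply to $\exp$.

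\paragraph{Model-theoretic and tame-geometric tools.}
Growth of order $m^k$ in o-minimal structures, with an unspecified constant, is due to Karpinski and Macintyre, to Wilkie, and to Johnson and Laskowski~\cite{JL}; see~\cite{ADHMS} for the history. The proof in~\cite{FMNRS} makes the argument of~\cite{JL} effective. Gabrielov, Vorobjov and Zell~\cite{GVZ} bound the Betti numbers of projections by means of fibered products and a spectral sequence.

Our individual devices are familiar in real geometry. Perturbing inequalities and multiplying the perturbed functions, as in Lemma~\ref{lem:one}, is standard; see~\cite{GrV,GV09}. Critical points along fibers are used to approximate boundaries of projections in Wilkie's theorem of the complement~\cite{Wilkie99}. Balcan, Nguyen and Sharma~\cite{BNS} use such critical points to obtain learning bounds for a single hyperparameter.

\section{Discussion}\label{sec:discussion}

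\paragraph{Summary of results.}
Two elementary lemmas and an application of Sard's theorem replace the restricted Pfaffian structure, the calculus of $*$-formats, effective cell decomposition and the induction on parameters. Khovanskii's bound is not an added ingredient, since the estimates of~\cite{BV} also depend on it. We use it only for the solution set of one system of equations. The quantifier, the negative labels, the Boolean structure and the dependence on $m$ are all handled in Section~\ref{sec:proof}.

The explicit bound is informative even when the format is large. Consider sigmoid networks with $k$ weights, $q$ neurons and $l$ inputs, together with $\ell_p$ neighborhoods. The encodings given in~\cite{FMNRS} have $n,r,\Delta=O(q+l)$. Theorem~\ref{thm:growth} and Lemma~\ref{lem:learning} thus bound the strategic VC dimension by $O(k^2(q+l)^2)$.

\paragraph{Limitations.}
The geometric argument treats one block of quantifiers. For arbitrary formulas we still rely on Wilkie's work~\cite{Wilkie96}, as~\cite{FMNRS} does, and we obtain no explicit value of $K_{\cH,\cN}$.

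\paragraph{Open directions.}
We do not claim that $F^4$ is optimal. It comes from the factor $2^{r^2}$ in Khovanskii's bound, and the other factors contribute only $O(F^2\log(FD))$ to the VC dimension. Whether that smaller bound holds is a natural question.

\section{Technical Background}\label{sec:background}

Theorem~\ref{thm:growth} uses the following two classical results.

\begin{theorem}[Sard~\cite{Sard}]\label{thm:sard}
Let $\Gamma\colon\R^N\to\R^q$ be a $C^\infty$ map. Its critical values, that is, the images of the points where its Jacobian has rank less than $q$, form a set of Lebesgue measure zero.
\end{theorem}

\begin{theorem}[Khovanskii~\cite{Kho}]\label{thm:kho}
Let $N,d\ge1$. Consider finitely many exponential polynomials on $\R^N$, each of degree at most $d$, which use at most $r$ exponentials altogether. Their common zero set has at most $2^{r^2}N^r(4d)^{N+r}$ connected components.
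\end{theorem}

This is a rounded-up form of~\cite[Corollary~3.3]{GV04}; see also~\cite[Corollary~2.11]{LL}. The zero set may be singular or unbounded, and the number of equations is irrelevant. A self-contained account of Khovanskii's theorem is given in~\cite{LN}.

We pass from growth to sample complexity by the usual double-sampling inequality. Its measurability assumptions hold for the classes of Theorem~\ref{thm:growth}, because $\{(x,a):c_a(x)=1\}$ is a countable union of compact sets.

\begin{theorem}[Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW}]\label{thm:behw}
For a realizable distribution and $m\ge8/\eps$ independent examples, the probability that some hypothesis in $\cC$ of error greater than $\eps$ fits all the examples is at most $2\,\Pi_{\cC}(2m)\,2^{-\eps m/2}$.
\end{theorem}

The last result is needed only for Main Theorem~\ref{main:qualitative}.

\begin{theorem}[Wilkie~\cite{Wilkie96}]\label{thm:wilkie}
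Every formula of $\R_{\exp}$ is equivalent over $\R$ to an existential formula with the same free variables.
\end{theorem}

\section{Proof of Theorem~\ref{thm:growth}}\label{sec:proof}

\subsection{Counting labelings from boundaries}

\begin{lemma}[Covering the boundaries suffices]\label{lem:count}
For $i\in[m]$, let $S_i,B_i\subseteq\R^k$ be any sets with $\partial S_i\subseteq B_i$. Put $B_I=\bigcap_{i\in I}B_i$, with $B_\emptyset=\R^k$, and let $\chi_i$ be the indicator of $S_i$. The number of vectors $(\chi_1(a),\dots,\chi_m(a))$, $a\in\R^k$, is at most
\[
\sum_{I\subseteq[m]}2^{|I|}\,b_0(B_I).
\]
\end{lemma}

\begin{proof}
Write $I(a)=\{i:a\in B_i\}$. If $j\notin I(a)$, then $a\notin\partial S_j$, so $\chi_j$ is constant near $a$.

Fix a vector $\sigma$ that occurs. Call a point $a$ \emph{compatible} if $\chi_j(a)=\sigma_j$ for all $j\notin I(a)$. Any point realizing $\sigma$ is compatible. Choose a compatible point $a$ for which $I=I(a)$ has maximum size, and let
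\[
E=\{b\in B_I:\ \chi_j(b)=\sigma_j\text{ for all }j\notin I\}.
\]
Then $a\in E$. We claim that $E$ is open and closed in $B_I$.

Let $b\in B_I$ lie in the closure of $E$, and note that $I(b)\supseteq I$. For each $j\notin I(b)$, the function $\chi_j$ is constant near $b$. This constant is $\sigma_j$, since every neighborhood of $b$ meets $E$. Hence $b$ is compatible, and maximality forces $I(b)=I$. Thus $\chi_j=\sigma_j$ near $b$ for all $j\notin I$, so $E$ contains a neighborhood of $b$ in $B_I$. This proves the claim.

Consequently $E$ contains a component $C$ of $B_I$. The triple $(I,C,\sigma|_I)$ determines $\sigma$, because the entries outside $I$ can be read off at any point of $C$. The displayed sum counts such triples.
\end{proof}

\subsection{Replacing a formula by one function}

Write $z=(a,w)\in\R^k\times\R^n$, and let $\pi(a,w)=a$.

\begin{lemma}[One function suffices]\label{lem:one}
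Let $A\subseteq\R^k$ be finite. Let $\theta(a,w)$ be a Boolean combination of sign conditions on exponential polynomials $f_1,\dots,f_s$ whose degrees sum to at most $\Delta$. There are a bounded open set $U\subseteq\R^{k+n}$ and an exponential polynomial $G$ of degree at most $8\Delta+4$, using no new exponentials, such that
\begin{enumerate}
\item[(i)] for $a\in A$, we have $a\in\pi(U)$ if and only if $\exists w\,\theta(a,w)$;
\item[(ii)] $G>0$ on $U$ and $G=0$ on $\partial U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rewrite $\theta$ using only $\wedge$, $\vee$ and atoms $p>0$ or $p\ge0$, where $p\in\{\pm f_1,\dots,\pm f_s\}$. For each $a\in A$ that has a witness $w$, choose one, and let $W$ be the finite set of the chosen pairs $(a,w)$. Take $R>0$ with $\|z\|<R$ for all $z\in W$. Take $\tau>0$ smaller than every nonzero value $|f_j(z)|$ with $z\in W$. For $0<\eta<\tau$, obtain $\theta_\eta$ from $\theta$ by the replacements
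\[
p>0\ \longmapsto\ p>\tau,
\qquad\qquad
p\ge0\ \longmapsto\ p>-\eta.
\]
Every point of $W$ satisfies $\theta_\eta$.

Suppose that $a\in A$ has no witness for $\theta$. We claim that for all small $\eta$ it has no witness of norm at most $R$ for $\theta_\eta$. Otherwise there are $\eta_\nu\to0$ and witnesses $w_\nu$ for $\theta_{\eta_\nu}$ with $\|w_\nu\|\le R$. Pass to a subsequence along which $w_\nu\to w$ and the same atoms hold. In the limit, $p>\tau$ gives $p>0$, and $p>-\eta_\nu$ gives $p\ge0$. As $\theta$ has no negations, $\theta(a,w)$ holds, a contradiction. Since $A$ is finite, we may fix one $\eta$ that works for all such $a$.

Now set
\[
G=\Bigl[(R^2-\|z\|^2)\prod_{j=1}^s(f_j^2-\tau^2)(f_j^2-\eta^2)\Bigr]^2,
\qquad
U=\{z:\ G(z)>0,\ \|z\|<R,\ \theta_\eta(z)\}.
\]
The degree of $G$ is as stated, and $U$ is bounded and open. No factor of $G$ vanishes at a point of $W$, so $W\subseteq U$. Together with the choice of $\eta$, this gives~(i). Near a point where $G>0$, every inequality in the definition of $U$ has constant truth value. Such a point is therefore not in $\partial U$, which gives~(ii).
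\end{proof}

\subsection{The growth bound}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Fix $x_1,\dots,x_m$. Let $A\subseteq\R^k$ contain one parameter for each labeling that $\cC$ induces on these points. Apply Lemma~\ref{lem:one} to $A$ and $\theta(x_i,\cdot,\cdot)$ to obtain $U_i$ and $G_i$. For $t>0$, define
\begin{align*}
S_i(t)&=\{a:\ \exists w\ \ (a,w)\in U_i,\ \ G_i(a,w)>t\},\\
B_i(t)&=\{a:\ \exists w\ \ G_i(a,w)=t,\ \ \nabla_wG_i(a,w)=0\}.
\end{align*}
As $t$ decreases to $0$, the sets $S_i(t)$ increase to $\pi(U_i)$. Since $A$ is finite, there is $t_0>0$ such that
\begin{equation}\label{eq:agree}
a\in S_i(t)\iff c_a(x_i)=1
\qquad\text{for all }a\in A,\ i\in[m],\ 0<t<t_0.
\end{equation}

\medskip\noindent\textbf{Step 1: $B_i(t)$ contains $\partial S_i(t)$.}
Let $a\in\partial S_i(t)$. Choose $(a_\nu,w_\nu)\in U_i$ with $a_\nu\to a$ and $G_i(a_\nu,w_\nu)>t$. As $U_i$ is bounded, a subsequence converges to a point $(a,w)$ in the closure of $U_i$. There $G_i\ge t>0$, so $(a,w)\in U_i$ by~(ii). On the other hand, $S_i(t)$ is open, so $a\notin S_i(t)$. This means that $G_i(a,\cdot)\le t$ on the open set $\{w':(a,w')\in U_i\}$. Hence $G_i(a,\cdot)$ has a local maximum at $w$ with value $t$, and $a\in B_i(t)$.

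\medskip\noindent\textbf{Step 2: for generic levels, at most $k$ of these sets meet.}
For $I\subseteq[m]$ with $|I|>k$, consider the smooth map
\[
\Gamma_I\colon\R^k\times(\R^n)^I\to\R^I,
\qquad
\bigl(a,(w_i)_{i\in I}\bigr)\mapsto\bigl(G_i(a,w_i)\bigr)_{i\in I}.
\]
Suppose that $a\in\bigcap_{i\in I}B_i(t_i)$, with witnesses $w_i$. At $(a,(w_i)_{i\in I})$, all columns of the Jacobian vanish except possibly the $k$ columns belonging to $a$. So $(t_i)_{i\in I}$ is a critical value of $\Gamma_I$. By Theorem~\ref{thm:sard}, the vectors $(t_1,\dots,t_m)$ for which this happens for some $I$ form a null set. Fix a vector in $(0,t_0)^m$ outside this set, and write $S_i=S_i(t_i)$ and $B_i=B_i(t_i)$. Then $B_I=\emptyset$ whenever $|I|>k$.

\medskip\noindent\textbf{Step 3: counting.}
For $|I|\le k$, the set $B_I$ is the image, under projection to $a$, of the solution set of
\[
G_i(a,w_i)=t_i,\qquad\nabla_wG_i(a,w_i)=0\qquad(i\in I).
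\]
This system has at most $k(n+1)$ variables, at most $kr$ exponentials, and degree at most $8\Delta+4\le12\Delta$. Continuous images of connected sets are connected, so Theorem~\ref{thm:kho} gives
\[
b_0(B_I)\le2^{k^2r^2}\bigl(k(n+1)\bigr)^{kr}(48\Delta)^{k(n+r+1)}=(L/6)^k.
\]
By~\eqref{eq:agree}, the points of $A$ have distinct membership vectors with respect to $S_1,\dots,S_m$. For $m\ge k$, Lemma~\ref{lem:count} now yields
\[
|A|\le\Bigl(\frac L6\Bigr)^k\sum_{j=0}^k2^j\binom mj
\le\Bigl(\frac L6\Bigr)^k\Bigl(\frac{2em}{k}\Bigr)^k
\le\Bigl(\frac{Lm}{k}\Bigr)^k.\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:deductions}

A standard calculation, recorded as Lemma~\ref{lem:learning}, turns~\eqref{eq:L} into $\Pi_{\cC}(m)\le L^km^k$ for all $m\ge1$ and
\begin{equation}\label{eq:learning}
\VC(\cC)=O(k\log L),
\qquad
\merm=O\Bigl(\frac{k\log(1/\eps)+k\log L+\log(1/\delta)}{\eps}\Bigr).
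\end{equation}
For the positive results it remains to estimate $k\log L$ for the formula~\eqref{eq:strategic}.

\begin{proof}[Proof of Main Theorem~\ref{main:negative}]
List the finite subsets of $\mathbb Z$ as $T_1,T_2,\dots$. Let $\cH=\{h_1,h_2,\dots\}$, where $h_j$ is the indicator of
\[
\{x\in\mathbb Q+j\sqrt2:\ \lfloor x\rfloor\in T_j\}.
\]
These sets are pairwise disjoint, so no pair of points receives both labelings $(1,1)$ and $(1,0)$. As $\cH$ has more than one member, $\VC(\cH)=1$.

Given $\rho>0$, let $X$ be any finite set of integers that are pairwise more than $\rho+1$ apart. Every subset of $X$ is some $T_j$. The positive set of this $h_j$ comes arbitrarily close to each point of $T_j$, and stays at distance more than $\rho$ from $X\setminus T_j$. Hence $\cH^{\cN_\rho}$ shatters $X$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:qualitative}]
By Theorem~\ref{thm:wilkie}, formula~\eqref{eq:strategic} is equivalent to an existential one. Working from the inside out, replace each subterm $\exp(T)$ by a new variable $v$ and conjoin the equations $u=T$ and $v=e^u$, where $u$ is also new and both variables are existentially quantified. The parameters are unchanged, and Theorem~\ref{thm:growth} applies with some finite $L$. Now~\eqref{eq:learning} gives finite VC dimension and the stated bound with $K_{\cH,\cN}=k\log L$.
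\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:algebraic}]
Theorem~\ref{thm:growth} applies to~\eqref{eq:strategic} with $n=l$, $r=0$ and $\Delta=2D$. Thus $L=6(96D)^{l+1}$ and $k\log L=O(kl\log D)$.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:exp}]
Suppose that $\Phi_{\cH}$ and $\Phi_{\cN}$ have $n_1$ and $n_2$ quantified variables and $r_1$ and $r_2$ exponential atoms, respectively. Then
\[
k+l+n_1+r_1\le F,\qquad 2l+n_2+r_2\le F.
\]
Move all quantifiers in~\eqref{eq:strategic} to the front. An atom $v=\exp u$ is a sign condition on $v-e^u$, which has degree $1$. So Theorem~\ref{thm:growth} applies with $n=l+n_1+n_2$, $r=r_1+r_2$ and $\Delta=2D$.

We have $k+(n+r+1)\le2F$, and hence $k(n+r+1)\le F^2$. Since $F,D\ge2$, we also have $96D\le D^8$ and
\[
k\log L\le3F+F^4+2F^2\log F+8F^2\log D
\le\Bigl(\frac38+1+\frac12+2\Bigr)F^4\log D
\le4F^4\log D.
\]
Therefore $L^k\le D^{\gamma(F)}$, and all three bounds follow.
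\end{proof}

\section{Beyond \texorpdfstring{$\R_{\exp}$}{Rexp}}\label{sec:beyond}

The extension to Pfaffian functions in~\cite{FMNRS} follows in the same way. Analytic functions $q_1,\dots,q_r$ on $\R^N$ form a \emph{Pfaffian chain} of length $r$ and degree at most $\alpha$ if each partial derivative of each $q_i$ is a polynomial of degree at most $\alpha$ in $z,q_1,\dots,q_i$. The result quoted as Theorem~\ref{thm:kho} holds, with the same bound, for polynomials of degree at most $d$ in $z,q_1,\dots,q_r$, provided that $\alpha\le d$~\cite[Corollary~3.3]{GV04}.

Let $g\colon\R\to\R$ be a polynomial in the variable and in a Pfaffian chain on $\R$; the error function is an example. Let $F_\circ$ be one more than the length of the chain. Let $D_\circ$ be the sum of the degrees of the polynomials defining $g$ and the chain. As in~\cite{FMNRS}, each atom $v=g(u)$ contributes $F_\circ$ to the format of a formula and $D_\circ$ to its degree.

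\begin{theorem}
Main Theorem~\ref{main:exp} holds with $g$ in place of $\exp$, again with $\gamma(F)=4F^4$.
\end{theorem}

\begin{proof}
Take one copy of the chain for each atom $v=g(u)$ in~\eqref{eq:strategic}, and concatenate the copies. The resulting chain has degree at most $D$, and its length $r$ again satisfies $k+n+r+1\le2F$. Run Section~\ref{sec:proof} with this chain in place of the exponentials and with $\Delta=2D$. The only change is that differentiation may raise degrees by $D-1$. The equations in Step~3 then have degree at most $8\Delta+D+3\le12\Delta$, over a chain of length at most $kr$. So~\eqref{eq:L} holds unchanged, as does the estimate of $k\log L$.
\end{proof}

\section{A technical lemma}

\begin{lemma}[From growth to learning bounds]\label{lem:learning}
Let $L\ge2$, and suppose that $\Pi_{\cC}(m)\le(Lm/k)^k$ for all $m\ge k$. Then $\Pi_{\cC}(m)\le L^km^k$ for all $m\ge1$, and
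\[
\VC(\cC)\le2k\log(2L),
\qquad
\merm\le\Bigl\lceil\frac4\eps\Bigl(k\log\frac{8L}{\eps}+\log\frac2\delta\Bigr)\Bigr\rceil.
\]
\end{lemma}

\begin{proof}
The first claim is clear for $m\ge k$, and for $m<k$ we have $\Pi_{\cC}(m)\le2^m\le L^k$. The other two use the inequality $u\le2^u$.

If $m\ge k$ points are shattered, put $u=m/(2k)$. Then $2^{2u}\le2Lu\le2L\cdot2^u$, so $u\le\log(2L)$.

Finally, let $m$ be at least the stated sample size, so that $m\ge16k/\eps$, and put $u=\eps m/(4k)$. By Theorem~\ref{thm:behw}, the probability that some ERM has error greater than $\eps$ is at most
\[
2\Bigl(\frac{8Lu}{\eps}\Bigr)^k2^{-2ku}
\le2\Bigl(\frac{8L}{\eps}\Bigr)^k2^{-\eps m/4}
\le\delta.\qedhere
\]
\end{proof}

\end{document}
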